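# Signed heat kernels on doubling metric spaces: a characterization by Poincaré and Nash inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation theory on data-defined spaces starts from a self-adjoint semigroup whose kernel satisfies a Gaussian bound for small times but need not be nonnegative. We determine which complete doubling metric measure spaces carry such a kernel when it is required to integrate to one. A kernel that also satisfies a scale invariant Hölder estimate exists if and only if the space supports a 2-Poincaré inequality on small balls. If no continuity is required, a kernel exists if and only if the space supports a Nash inequality. In both cases the kernel can be chosen nonnegative. Neither class of spaces grows if we admit complex or matrix valued kernels, replace the normalization by an on-diagonal lower bound, or replace Gaussian tails by tails of any order greater than 2. With tails of order exactly 2, every space qualifies. The necessity of the Poincaré inequality is also proved for iterates of signed weight matrices on graphs.

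## 1. Introduction

A common way to analyze a large unstructured data-set is to regard it as a sample from a metric measure space, and to expand functions in the eigenfunctions of a diffusion operator [6]. Since the space is unknown, the accompanying approximation theory is axiomatic. Chui and Mhaskar [5], continuing [22], work on a *diffusion measure space*. This is a space with an orthonormal system whose formal heat kernel $K_t$ integrates to one and satisfies a Gaussian upper bound and an on-diagonal lower bound. Given suitable quadrature weights, they construct interpolants of near-best accuracy there.

To sample at arbitrary scattered points, one also assumes some regularity of $K_t$. This takes the form of a gradient bound in [13], and of a Hölder estimate in the parallel theory of Coulhon, Kerkyacharian and Petrushev [7, 19]. Neither [5] nor [19] requires $K_t\ge0$, and [5] points this out explicitly.

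The purpose of these axioms is to reach beyond manifolds. Which spaces do they reach? For the nonnegative kernels of local Dirichlet forms, the answer is well understood. By the work of Grigor'yan [15], Saloff-Coste [23] and Sturm [25], two-sided Gaussian bounds are equivalent to volume doubling together with a Poincaré inequality for the form. Under the upper bound, Hölder regularity implies the lower bound [2], and the energy can then be compared with the metric gradient [17, 20]. The upper bound alone corresponds to a Nash inequality [3]. Random walks on graphs were treated by Delmotte [11].

The arguments that lead from the kernel back to the geometry depend on positivity. For a real kernel that integrates to one, the energy of $f$ is the limit of

$$\frac1{2t}\iint K_t(x,y)\,(f(x)-f(y))^2\,d\mu(x)\,d\mu(y).$$

If $K_t$ changes sign, no part of this integral may be discarded, and there is no maximum principle. It is therefore conceivable that cancellation produces a good kernel on a space that is too poorly connected to carry a good diffusion. We prove that this does not happen. We are not aware of an earlier characterization of the underlying spaces that does not assume positivity.

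The proof runs as follows. Let $K_t$ be the kernel of $e^{-tL}$. For a real Lipschitz function $f$, the energy of $e^{-i\sigma f}w$ is a nonnegative quadratic polynomial in $\sigma$. Its discriminant bounds the commutator $[f,L]$ in terms of the slope of $f$, and Duhamel's formula transfers this bound to $[f,e^{-tL}]$. Testing the last operator against the columns of $K_{t/2}$ produces the nonnegative weight $|K_t(x,y)|^2$, which takes over the role of $K_t$. The outcome is a Poincaré inequality with tails, and a truncation by a cone removes the tails. Twisting by a phase is a familiar device in mathematical physics (see, for example, [21]), and identity (4.1) below is an abstract form of the IMS localization formula [9].

Theorems 4.1 and 4.2 are the characterizations with and without regularity, and Corollary 4.1 restates them for diffusion measure spaces. Theorem 4.3 shows that the decay we assume is optimal. Theorem 4.4 describes the generator, Theorem 4.5 dispenses with all lower bounds, and Theorem 4.6 deals with graphs. We assume throughout that the distance is a metric. This covers the quasi-metrics of [5] that are comparable to a metric; the remaining ones are not treated here.

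## 2. Preliminaries

We fix the notation in Section 2.1, list the conditions on the kernels in Section 2.2, and state the two geometric inequalities in Section 2.3.

### 2.1. Metric and measure

Let $(\mathbb X,\rho)$ be a complete metric space and $\mu$ a Borel measure on it. We write $\mathbb B(x,r)$ for the closed ball and $V(x,r)=\mu(\mathbb B(x,r))$. We always assume that

$$0<V(x,2r)\le\kappa V(x,r)<\infty,\qquad x\in\mathbb X,\ r>0.$$

Balls are then compact, and $V(x,R)\le c(1+R/r)^\nu V(x,r)$ for some $\nu>0$. Lebesgue's differentiation theorem holds, and the centered maximal operator $\mathcal M$ is of weak type $(1,1)$.

Lipschitz functions are real valued, and $\mathrm{Lip}_c$ denotes those with bounded support. We put

$$\delta f(x,y)=f(x)-f(y),\qquad |\nabla f|(x)=\limsup_{y\to x}\frac{|\delta f(x,y)|}{\rho(x,y)},$$

with $|\nabla f|=0$ at isolated points. The mean of $f$ over a ball $B$ is $f_B$, and

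$$\operatorname{osc}(f,B)=(|f-f_B|)_B,\qquad f^\#_R(x)=\sup_{0<r\le R}r^{-1}\operatorname{osc}(f,\mathbb B(x,r)).$$

For continuous $f$, comparison of the means over dyadically shrinking balls gives the standard estimate (cf. [16, Section 3])

$$|f(x)-f(y)|\le c\,\rho(x,y)\big(f^\#_R(x)+f^\#_R(y)\big),\qquad \rho(x,y)\le R/2. \tag{2.1}$$

### 2.2. Assumptions

Let $L\ge0$ be a self-adjoint operator on $L^2(\mu;\mathbb C^N)$, and let $P_t=e^{-tL}$. If each $P_t$ has a measurable $N\times N$ matrix valued kernel $K_t(x,y)=K_t(y,x)^*$, we call $K_t$ a *heat kernel of rank $N$*. The Hilbert–Schmidt norm of a matrix is denoted by $|\cdot|$, and the $L^2$ norm by $\|\cdot\|$. We write $\mathcal E(u)=\|L^{1/2}u\|^2$. By the spectral theorem,

$$\mathcal E_\tau(u):=\tau^{-1}\langle u-P_\tau u,u\rangle\uparrow\mathcal E(u)\quad\text{as }\tau\downarrow0,$$

where $\mathcal E(u)=\infty$ outside the domain of $L^{1/2}$.

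A kernel of rank one is *conservative* if $\int K_t(x,y)\,d\mu(y)=1$. It is *stochastic* if, in addition, it is nonnegative. We consider the following conditions for $0<t\le1$, where $\rho=\rho(x,y)$, $\beta,\gamma>0$, and $\kappa\ge1$:

$$|K_t(x,y)|\le\frac{\kappa\exp(-\rho^2/(\kappa t))}{\sqrt{V(x,\sqrt t)\,V(y,\sqrt t)}}, \tag{G}$$

$$|K_t(x,y)|\le\frac{\kappa}{V(x,\sqrt t+\rho)}\Big(\frac{\sqrt t}{\sqrt t+\rho}\Big)^{\gamma}, \tag{D$_\gamma$}$$

$$\int|K_t(x,y)|\,d\mu(y)\ge\frac1\kappa, \tag{M}$$

$$|K_t(x,y)-K_t(x',y)|\le\frac{\kappa}{V(y,\sqrt t)}\Big(\frac{\rho(x,x')}{\sqrt t}\Big)^{\beta}, \tag{H}$$

$$|K_t(x,y)|\ge\frac1{\kappa V(x,\sqrt t)}\quad\text{whenever }\rho\le\sqrt t/\kappa. \tag{L}$$

Under (H) the kernel is continuous. Otherwise the conditions are understood almost everywhere.

**Constant convention.** The letters $c,c_0,\dots$ denote positive constants that depend only on the constants in the hypotheses and on $N$. The value of $c$ may change at each occurrence, and $A\sim B$ means $c^{-1}A\le B\le cA$. When one condition is said to imply another, $\kappa$ may be enlarged.

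By doubling, (G) implies (D$_\gamma$) for every $\gamma$. Summing (D$_\gamma$) over dyadic annuli gives

$$\int|K_t(x,y)|\,\rho(x,y)^p\,d\mu(y)\le c(p)\,t^{p/2},\qquad 0\le p<\gamma. \tag{2.2}$$

A conservative kernel satisfies (M). The next lemma shows that (M) is also a form of the on-diagonal lower bound.

**Lemma 2.1.** *Assume* (D$_\gamma$). *Then* (M) *is equivalent to*

$$\theta_t(x):=\int|K_t(x,y)|^2\,d\mu(y)\sim V(x,\sqrt t)^{-1}. \tag{2.3}$$

*Moreover,* (M) *and* (H) *together imply* (L).

*Proof.* We have $\theta_t(x)\le\kappa V(x,\sqrt t)^{-1}\int|K_t(x,y)|\,d\mu(y)$. This gives the upper bound in (2.3), and shows that (2.3) implies (M). If (M) holds, then by (2.2) the integral of $|K_t(x,\cdot)|$ over some ball $\mathbb B(x,c\sqrt t)$ is at least $1/(2\kappa)$. The Schwarz inequality now gives (2.3).

Under (H) we have $\operatorname{tr}K_t(x,x)=\theta_{t/2}(x)$ for every $x$. Hence $|K_t(x,x)|\ge c/V(x,\sqrt t)$, and (H) yields (L). $\square$

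### 2.3. Poincaré and Nash inequalities

We say that $\mathbb X$ satisfies (P) if there are $c,\lambda,r_0>0$ such that

$$\operatorname{osc}(f,\mathbb B(z,r))\le c\,r\,\big(|\nabla f|^2\big)_{\mathbb B(z,\lambda r)}^{1/2} \tag{P}$$

for all Lipschitz $f$, all $z\in\mathbb X$ and $0<r\le r_0$. We say that $\mathbb X$ satisfies (N) if

$$\|f\|^2\le c\,r^2\int|\nabla f|^2\,d\mu+c\Big(\int\frac{|f(x)|}{\sqrt{V(x,r)}}\,d\mu(x)\Big)^2 \tag{N}$$

for all $f\in\mathrm{Lip}_c$ and $0<r\le1$. Both conditions involve only $\rho$ and $\mu$. When $V(x,r)\sim r^\alpha$ for $r\le1$, optimizing in $r$ turns (N) into the classical inhomogeneous Nash inequality in dimension $\alpha$.

## 3. Background

The known results in this section are used only to construct kernels. For the terminology of Dirichlet forms we refer to [14].

### 3.1. Nonnegative kernels

**Proposition 3.1.** *Let $\mathbb X$ satisfy* (P).

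(a) *There is a strongly local regular Dirichlet form on $L^2(\mu)$ with core $\mathrm{Lip}_c$, for which the energy measure of each $f\in\mathrm{Lip}_c$ is comparable to $|\nabla f|^2d\mu$.*

(b) *Every such form has a stochastic heat kernel satisfying* (G), *and* (H) *for some $\beta>0$.*

Part (a) comes from Cheeger's differentiable structure [4], with [18] for the equivalence of the different formulations of (P). Part (b) is Sturm's theorem [25]; its small time version is described in [7, Section 1.2]. It applies on each component of $\mathbb X$ for two reasons. The intrinsic distance of the form is at least $c\rho$, and is comparable to $\rho$ at small distances. Also, (P) improves to an inequality with the $L^2$ oscillation on the left [16, Section 5].

**Proposition 3.2.** *Let $L_0\ge0$ be self-adjoint on $L^2(\mu)$, with form $\mathcal Q$. Assume the Davies–Gaffney estimate*

$$|\langle e^{-tL_0}u,v\rangle|\le e^{-cd^2/t}\|u\|\,\|v\|,\qquad d=\rho(\operatorname{supp}u,\operatorname{supp}v),\quad t>0. \tag{3.1}$$

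(a) *The support of $\cos(s\sqrt{L_0})u$ lies within distance $c|s|$ of the support of $u$.*

(b) *Suppose that $e^{-tL_0}$ is uniformly bounded on $L^1$, and that* (N) *holds on the domain of $\mathcal Q$ with $\mathcal Q(f)$ in place of $\int|\nabla f|^2d\mu$. Then $L_0$ has a heat kernel satisfying* (G).

Part (a) is [8, Theorem 3.4]. In part (b), the on-diagonal bound is the main theorem of [3], applied to $L_0+I$. The Gaussian factor then follows from (3.1) by [24]; see also [8, Section 4.2].

### 3.2. Spline projections

The following result of Auscher and Hytönen [1, Sections 5 and 10] holds on every doubling space.

**Proposition 3.3.** *There are $q,\beta\in(0,1)$ and orthogonal projections $E_0\le E_1\le\cdots$ on $L^2(\mu)$, converging strongly to $I$, with the following properties. Their kernels are real and symmetric, and $\int E_k(x,y)\,d\mu(y)=1$. For every $m>0$,*

$$|E_k(x,y)|\le\frac{c(m)}{V(x,q^k)}\Big(1+\frac{\rho(x,y)}{q^k}\Big)^{-m},\qquad |E_k(x,y)-E_k(x',y)|\le\frac{c}{V(y,q^k)}\Big(\frac{\rho(x,x')}{q^k}\Big)^{\beta}.$$

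## 4. Main results

Recall that $\mathbb X$ is a complete doubling metric measure space.

**Theorem 4.1.** *Let $\gamma>2$. The following statements are equivalent.*

(a) *$\mathbb X$ carries a heat kernel of some rank that satisfies* (D$_\gamma$) *and* (L).

(b) *$\mathbb X$ carries a heat kernel of some rank that satisfies* (D$_\gamma$), (M), *and* (H) *for some $\beta>0$.*

(c) *$\mathbb X$ carries a stochastic heat kernel that satisfies* (G), *and* (H) *for some $\beta>0$.*

(d) *$\mathbb X$ satisfies* (P).

The new implication is (a)$\Rightarrow$(d). The constants it gives depend only on $\kappa$, $\gamma$ and $N$. If (D$_\gamma$) and (L) hold for all $t>0$, the proof gives (P) for all radii.

The kernel axioms of [19] lie between (c) and (b). Thus the complete spaces to which that theory applies are exactly the doubling spaces that satisfy (P). In particular, they all have a measurable differentiable structure in the sense of [4].

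**Theorem 4.2.** *Let $\gamma>2$. The following statements are equivalent.*

(a) *$\mathbb X$ carries a heat kernel of some rank that satisfies* (D$_\gamma$) *and* (M).

(b) *$\mathbb X$ carries a stochastic heat kernel that satisfies* (G).

(c) *$\mathbb X$ satisfies* (N).

The two classes differ: two squares that meet at a corner satisfy (N) but not (P). The Sierpiński carpet, with the Euclidean distance and its natural measure, belongs to neither class. Indeed, the coordinate projections of this measure are singular. Hence every polynomial is a uniform limit of Lipschitz functions with $|\nabla f|=0$ almost everywhere, and (N) would give the false inequality $\|f\|\le c\|f\|_{L^1}$.

In the following corollary, the on-diagonal bound [5, (2.7)] is read with the exponent $-\alpha/2$, as the upper bound [5, (2.6)] requires.

**Corollary 4.1.** *Let $\mathbb X$ be compact, $\mu(\mathbb X)=1$, and $V(x,r)\sim r^\alpha$ for $0<r\le1$. Then $\mathbb X$ can be made a diffusion measure space in the sense of* [5, Definition 2.1], *with a kernel satisfying* (H), *if and only if it satisfies* (P). *If both* (H) *and the continuity of the orthonormal system are dropped, the necessary and sufficient condition is* (N).

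Next we show that the restriction $\gamma>2$ cannot be relaxed in either theorem.

**Theorem 4.3.** *Every $\mathbb X$ carries a real conservative heat kernel that satisfies* (D$_2$), *and* (H) *for some $\beta>0$.*

The next theorem concerns the given operator. It says that $L$ is of second order, and in rank one that (L) makes it uniformly elliptic. For nonnegative kernels, results of the type (b) appear in [12, 17, 20].

**Theorem 4.4.** *Let $K_t$ satisfy* (D$_\gamma$) *with $\gamma>2$.*

(a) *For every bounded Lipschitz $f$ there is a measurable field $\Gamma(f)$ of positive semidefinite matrices such that $|\Gamma(f)|\le c|\nabla f|^2$ almost everywhere, and*

$$\mathcal E(fu)=\operatorname{Re}\langle Lu,f^2u\rangle+\langle\Gamma(f)u,u\rangle,\qquad u\in D(L). \tag{4.1}$$

(b) *If* (L) *holds, then $|\Gamma(f)|\sim|\nabla f|^2$ almost everywhere.*

(c) *If* (L) *holds and $K_t$ is real and conservative, then $\mathcal E(f)\sim\int|\nabla f|^2d\mu$ for $f\in\mathrm{Lip}_c$. The closure of the restriction of $\mathcal E$ to $\mathrm{Lip}_c$ has a stochastic heat kernel satisfying* (G) *and* (H).

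Potentials and boundary conditions may destroy both (M) and (L). A local conclusion survives.

**Theorem 4.5.** *Let $K_t$ satisfy* (H), *and* (D$_\gamma$) *with $\gamma>2$. There is an open set $\Omega$ with $\mu(\mathbb X\setminus\Omega)=0$ that has the following property. For each $z\in\Omega$, the inequality* (P) *holds for all sufficiently small balls centered near $z$, with constants that may depend on $z$.*

In computations, the semigroup is replaced by the iterates of a sparse matrix on a neighborhood graph. Higher order difference schemes lead to matrices with entries of both signs.

**Theorem 4.6.** *Let $\mathbb X$ be the vertex set of a finite or infinite connected graph, with the graph distance and a doubling measure. Put $|\nabla f|(x)=\max_{\rho(x,y)\le1}|f(x)-f(y)|$. Let $T$ be an operator on $L^2(\mu;\mathbb C^N)$ with $0\le T\le I$ in the sense of quadratic forms, whose kernel vanishes for $\rho(x,y)>1$. Suppose that, for some $\gamma>0$, the kernels $K_n$ of $T^n$ satisfy* (D$_\gamma$) *and* (L) *for all integers $t=n\ge1$. Then* (P) *holds for all radii, with constants depending only on $\kappa$, $\gamma$ and $N$.*

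On an infinite graph, Delmotte's theorem [11] then gives two-sided Gaussian bounds for an ordinary lazy random walk. In this sense, negative weights cannot compensate for a bottleneck in the data.

## 5. Proofs of the main results

Our main tool is the following estimate for the commutator $[f,P_t]=fP_t-P_tf$, whose kernel is $\delta f\cdot K_t$.

**Proposition 5.1.** *Assume* (D$_\gamma$) *with $\gamma>2$, and let $f$ be a bounded Lipschitz function. Then Theorem 4.4*(a) *holds. With $g=|\Gamma(f)|^{1/2}$, we have for all $u,v\in L^2$ and $t>0$,*

$$|\langle[f,P_t]u,v\rangle|\le c\sqrt t\,\big(\|u\|+\|v\|\big)\sup_{0\le s\le t}\big(\|gP_su\|+\|gP_sv\|\big). \tag{5.1}$$

*Proof.* Fix $p$ with $2<p<\min(\gamma,3)$. By (2.2) and Schur's test, an operator whose kernel is $O(\tau^{-1}\rho^p|K_\tau|)$ tends to zero in norm as $\tau\to0$. We call such an operator *negligible*.

Let $\Gamma_\tau$ be the self-adjoint operator with kernel $(2\tau)^{-1}(\delta f)^2K_\tau$. Then

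$$|\langle\Gamma_\tau u,u\rangle|\le\int b_\tau|u|^2d\mu,\qquad b_\tau(x)=\frac1{2\tau}\int|K_\tau(x,y)|\,(\delta f)^2\,d\mu(y).$$

By (2.2) the functions $b_\tau$ are uniformly bounded. For fixed $\epsilon>0$, the region $\rho>\epsilon$ contributes $o(1)$ to $b_\tau$. Hence $\limsup_{\tau\to0}b_\tau\le c|\nabla f|^2$.

Expansion of $(\delta f)^2$ gives

$$\mathcal E_\tau(fu)=\tau^{-1}\operatorname{Re}\langle u-P_\tau u,f^2u\rangle+\langle\Gamma_\tau u,u\rangle .$$

For $u\in D(L)$, the left side is monotone in $\tau$, the first term on the right converges, and the second is bounded. So $\mathcal E(fu)<\infty$, and $\langle\Gamma_\tau u,u\rangle$ converges. By density, $\Gamma_\tau$ converges weakly to a bounded operator $\Gamma$ that satisfies (4.1).

For bounded Lipschitz $\chi$, the operator $[\chi,\Gamma_\tau]$ is negligible. Thus $\Gamma$ commutes with these functions, and hence with all scalar functions in $L^\infty(\mu)$. It is therefore multiplication by a Hermitian matrix field $\Gamma(f)$. Fatou's lemma gives $|\Gamma(f)|\le c|\nabla f|^2$.

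For $u,v\in D(L)$ put

$$J(u,v)=\langle fu,Lv\rangle-\langle Lu,fv\rangle=\lim_{\tau\to0}\tau^{-1}\langle[f,P_\tau]u,v\rangle .$$

The form $iJ$ is Hermitian. Let $w\in D(L)$ and $\sigma\in\mathbb R$. Then

$$0\le\mathcal E_\tau(e^{-i\sigma f}w)=\mathcal E_\tau(w)+\frac1\tau\iint(1-e^{i\sigma\delta f})\,\langle K_\tau(x,y)w(y),w(x)\rangle\,d\mu(y)\,d\mu(x).$$

Since $1-e^{ia}=-ia+a^2/2+O(|a|^p)$ for real $a$, letting $\tau\to0$ yields

$$0\le\mathcal E(w)-i\sigma J(w,w)+\sigma^2\langle\Gamma w,w\rangle,\qquad\sigma\in\mathbb R .$$

It follows that $\Gamma\ge0$, which completes the proof of Theorem 4.4(a). It also follows that $|J(w,w)|\le2\,\mathcal E(w)^{1/2}\|gw\|$.

After multiplying $v$ by a unimodular constant, we may write

$$4|J(u,v)|=iJ(u+v,u+v)-iJ(u-v,u-v).$$

The Schwarz inequality and the parallelogram law now give

$$|J(u,v)|\le\big(\mathcal E(u)+\mathcal E(v)\big)^{1/2}\big(\|gu\|^2+\|gv\|^2\big)^{1/2}. \tag{5.2}$$

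Finally, let $u,v\in L^2$. Differentiating $\langle fP_su,P_{t-s}v\rangle$ in $s$, we obtain

$$\langle[f,P_t]u,v\rangle=\int_0^tJ(P_su,P_{t-s}v)\,ds .$$

Since $\mathcal E(P_su)\le\|u\|^2/s$, the estimate (5.1) follows from (5.2). $\square$

We next convert (5.1) into a bound on oscillations. For $h\ge0$ let

$$\mathcal A_rh(z)=\sum_{k\ge0}2^{-k\gamma}\,h_{\mathbb B(z,2^kr)} .$$

Clearly $\mathcal A_rh\le c\,\mathcal Mh$.

**Proposition 5.2.** *Let $\gamma>0$, $B=\mathbb B(z,r)$, and $2\kappa r\le\sqrt t\le4\kappa r$. Assume* (D$_\gamma$) *up to time $t$, and* (L) *at time $t$ on $B\times B$. If a bounded real function $f$ and a function $g\ge0$ satisfy* (5.1), *then*

$$\operatorname{osc}(f,B)\le c\,r\,\big(\mathcal A_r(g^2)(z)\big)^{1/2}. \tag{5.3}$$

*Proof.* Suppose that $|u|\le\mathbf 1_B$ and $0\le s\le t$. Then $|P_su|\le c$ by (2.2). If $k\ge2$ and $2^{k-1}r<\rho(x,z)\le2^kr$, then (D$_\gamma$) gives

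$$|P_su(x)|\le c\,2^{-k\gamma}\mu(B)/V(z,2^kr).$$

Therefore $\|gP_su\|^2\le c\,\mu(B)\,\mathcal A_r(g^2)(z)$. By (5.1),

$$|\langle[f,P_t]u,v\rangle|\le c\,r\,\mu(B)\big(\mathcal A_r(g^2)(z)\big)^{1/2}\qquad\text{whenever }|u|,|v|\le\mathbf 1_B. \tag{5.4}$$

Let $\varphi=\operatorname{sgn}(f-f_B)$, and consider

$$S=\iint_{B\times B}\varphi(x)\,\delta f(x,y)\,|K_t(x,y)|^2\,d\mu\,d\mu=\frac12\iint_{B\times B}\delta\varphi\,\delta f\,|K_t|^2\,d\mu\,d\mu .$$

We have $\delta\varphi\,\delta f\ge0$, because $\varphi$ is a nondecreasing function of $f$. Hence (L) implies

$$S\ge\frac{c}{\mu(B)^2}\iint_{B\times B}\delta\varphi\,\delta f\,d\mu\,d\mu=2c\operatorname{osc}(f,B). \tag{5.5}$$

For an upper bound, let $e_1,\dots,e_N$ be the standard basis of $\mathbb C^N$, and put $u_{w,j}=\mathbf 1_BK_{t/2}(\cdot,w)e_j$. By the semigroup property, for almost all $x,y\in B$,

$$\sum_j\int\langle K_t(x,y)u_{w,j}(y),u_{w,j}(x)\rangle\,d\mu(w)=\operatorname{tr}\big(K_t(x,y)K_t(y,x)\big)=|K_t(x,y)|^2 .$$

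Consequently,

$$S=\sum_j\int\langle[f,P_t]u_{w,j},\varphi u_{w,j}\rangle\,d\mu(w).$$

By (D$_\gamma$) we have $|u_{w,j}|\le a(w)\mathbf 1_B$, where

$$a(w)=\frac{c}{V(z,r+\rho(z,w))}\Big(\frac r{r+\rho(z,w)}\Big)^\gamma,\qquad\int a^2d\mu\le\frac c{\mu(B)} .$$

So (5.4) gives $S\le c\,r\,(\mathcal A_r(g^2)(z))^{1/2}$. Together with (5.5), this proves (5.3). $\square$

*Proof of Theorem 4.1.* The implication (d)$\Rightarrow$(c) is Proposition 3.1, (c)$\Rightarrow$(b) is clear, and (b)$\Rightarrow$(a) is Lemma 2.1.

Assume (a), and let $R=1/(2\kappa)$. For every bounded Lipschitz $F$, Propositions 5.1 and 5.2 give $F^\#_R\le c\,\mathcal M(|\nabla F|^2)^{1/2}$. By (2.1),

$$|F(x)-F(y)|\le c_0\,\rho(x,y)\Big(\mathcal M(|\nabla F|^2)(x)^{1/2}+\mathcal M(|\nabla F|^2)(y)^{1/2}\Big),\qquad\rho(x,y)\le R/2. \tag{5.6}$$

It remains to localize the right side. Put $\Lambda=3c_0+1$ and $\lambda=2\Lambda+1$. Let $f$ be Lipschitz, let $B=\mathbb B(z,r)$ with $r\le R/4$, and set

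$$G=\mathcal M\big(|\nabla f|^2\mathbf 1_{\mathbb B(z,\lambda r)}\big)^{1/2}.$$

Fix distinct $x,y\in B$. Write $d=\rho(x,y)$, choose $a>G(x)+G(y)$, and define

$$F=\min\big\{|f-f(x)|,\ a\,(\Lambda d-\rho(x,\cdot))_+\big\}.$$

We have $|\nabla F|\le\max(|\nabla f|,a)$ everywhere. Outside $\mathbb B(z,\lambda r)$ the second function in the minimum vanishes, so $|\nabla F|\le a$ there. Hence $\mathcal M(|\nabla F|^2)^{1/2}\le G+a$.

Since $F(x)=0$, (5.6) gives $F(y)<3c_0ad$. On the other hand, $F(y)=\min\{|f(y)-f(x)|,3c_0ad\}$ by definition. Thus $|f(y)-f(x)|<3c_0ad$. Letting $a$ decrease, we get

$$|f(x)-f(y)|\le6c_0\,r\,(G(x)+G(y)),\qquad x,y\in B .$$

It follows that $\operatorname{osc}(f,B)\le12c_0\,r\,G_B$. The weak type $(1,1)$ of $\mathcal M$ and Kolmogorov's inequality give

$$G_B\le c\Big(\frac1{\mu(B)}\int_{\mathbb B(z,\lambda r)}|\nabla f|^2d\mu\Big)^{1/2}.$$

This proves (P) with $r_0=R/4$. $\square$

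The same tools give Theorems 4.4, 4.5 and 4.6, so we prove these before turning to the Nash inequality.

*Proof of Theorem 4.4.* Part (a) is contained in Proposition 5.1.

For part (b), note that $g=|\Gamma(f)|^{1/2}$ is bounded. Hence (5.3) and Lebesgue's theorem give

$$\lim_{R\to0}f^\#_R\le c\,g\quad\text{almost everywhere}. \tag{5.7}$$

For positive rational $a$ and $R$, let $Y=\{f^\#_R<a\}$, and let $x\in Y$ be a density point of $Y$. By (2.1), $|f(x)-f(y)|\le ca\rho(x,y)$ for all $y\in Y$ near $x$. By doubling, an arbitrary point $y$ lies within $o(\rho(x,y))$ of $Y$ as $y\to x$. Since $f$ is Lipschitz, we conclude that $|\nabla f|(x)\le ca$. In view of (5.7), $|\nabla f|\le cg$ almost everywhere.

For part (c), let $f\in\mathrm{Lip}_c$. Since $K_\tau$ is real and conservative,

$$\mathcal E_\tau(f)=\frac1{2\tau}\iint(\delta f)^2K_\tau\,d\mu\,d\mu .$$

By (2.2), pairs at distance greater than a fixed $\epsilon>0$ contribute $o(1)$. We may therefore insert cut-off functions that equal one near $\operatorname{supp}f$. The weak convergence of $\Gamma_\tau$ then gives

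$$\lim_{\tau\to0}\frac1{2\tau}\iint\chi(x)(\delta f)^2K_\tau\,d\mu\,d\mu=\int\chi\,\Gamma(f)\,d\mu \tag{5.8}$$

for bounded Lipschitz $\chi$. Taking $\chi=1$, we get $\mathcal E(f)=\int\Gamma(f)\,d\mu\sim\int|\nabla f|^2d\mu$.

For smooth $\Phi$ we have

$$(\delta\Phi(f))^2=\Phi'(f(x))\,\Phi'(f(y))\,(\delta f)^2+O(\rho^p),$$

and hence $\Gamma(\Phi(f))=\Phi'(f)^2\Gamma(f)$. Since $\Gamma(f)\ge0$, the restriction of $\mathcal E$ to $\mathrm{Lip}_c$ is Markovian. It is closable because $\mathcal E$ is closed. If $f_2$ is constant near $\operatorname{supp}f_1$, then $\delta f_1\,\delta f_2=0$ for small $\rho$, and so $\mathcal E(f_1,f_2)=0$.

The closure is thus a strongly local regular Dirichlet form [14, Section 3.1]. For $\chi\in\mathrm{Lip}_c$, the left side of (5.8) equals $\mathcal E(f,\chi f)-\frac12\mathcal E(f^2,\chi)$. The energy measure of $f$ is therefore $\Gamma(f)\,d\mu$. Part (b), Theorem 4.1 and Proposition 3.1(b) complete the proof. $\square$

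*Proof of Theorem 4.5.* The set $\Omega=\{z:K_{1/2}(z,z)\ne0\}$ is open. Outside $\Omega$ we have $\theta_{1/4}=0$, so every function in the range of $P_{1/4}$ vanishes there. This range is dense in $L^2$, and hence $\mu(\mathbb X\setminus\Omega)=0$.

Let $z\in\Omega$. Choose $e\in\mathbb C^N$ so that the bounded continuous function $u=K_{1/2}(\cdot,z)e$ does not vanish at $z$. We have $u=P_{1/4}u_0$, where $u_0=K_{1/4}(\cdot,z)e\in L^2$. Therefore

$$|P_tu(x)-u(x)|\le\theta_{1/4}(x)^{1/2}\|P_tu_0-u_0\|\to0\qquad(t\to0),$$

uniformly near $z$. Consequently,

$$\int|K_t(x,y)|\,d\mu(y)\ge\frac{|u(z)|}{2\|u\|_\infty}$$

for all $x$ near $z$ and all small $t$. The proof of Lemma 2.1 gives (L) for such $x$ and $t$.

The proof of (P) for a ball $B$ of radius $r$ uses (L) only on balls of radius at most $4r$ with centers in $B$. It therefore applies to all small balls near $z$. $\square$

*Proof of Theorem 4.6.* For bounded real $f$, put

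$$g(x)^2=\int|K_1(x,y)|\,(\delta f)^2\,d\mu(y),\qquad \mathcal D(w)=\langle w-Tw,w\rangle .$$

Then $g\le c|\nabla f|$. The function $\psi(\sigma)=\mathcal D(e^{-i\sigma f}w)$ is nonnegative on $\mathbb R$, and $|\psi''|\le\|gw\|^2$. By Taylor's formula,

$$|\langle[f,T]w,w\rangle|^2=\psi'(0)^2\le2\,\mathcal D(w)\,\|gw\|^2 .$$

Polarization gives (5.2) for the form $\langle[f,T]u,v\rangle$, with $\mathcal D$ in place of $\mathcal E$. Moreover,

$$\langle[f,T^n]u,v\rangle=\sum_{j=0}^{n-1}\langle[f,T]T^ju,T^{n-1-j}v\rangle,\qquad\mathcal D(T^ju)\le\frac{\|u\|^2}{2j+1},$$

where the inequality uses $0\le T\le I$. Hence (5.1) holds with $P_n=T^n$ and integer times.

For $r\ge1$, choose an even integer $t$ with $2\kappa r\le\sqrt t\le4\kappa r$. The proof of Proposition 5.2 then uses only integer times, and it gives (5.3). For $r<1$ the left side of (5.3) is zero. So (5.6) holds for all $x$ and $y$. The bounds on $|\nabla F|$ in the proof of Theorem 4.1 are valid for the discrete gradient too, and (P) follows for every radius. $\square$

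*Proof of Theorem 4.2.* The implication (b)$\Rightarrow$(a) is clear.

**(a)$\Rightarrow$(c).** Let $0<s\le t\le1$, and write $W_s=V(\cdot,\sqrt s)^{-1/2}$. By (D$_\gamma$) and symmetry, $|K_s(x,y)|\le\kappa W_s(x)W_s(y)$. Hence

$$\|v\|^2=s\,\mathcal E_s(v)+\langle P_sv,v\rangle\le s\,\mathcal E(v)+\kappa\Big(\int|v|W_s\,d\mu\Big)^2. \tag{5.9}$$

For almost every $w$, the function $u_{w,j}=K_t(\cdot,w)e_j=P_{t/2}(K_{t/2}(\cdot,w)e_j)$ belongs to $D(L)$. We have $\sum_j\int|u_{w,j}(x)|^2d\mu(w)=\theta_t(x)$. The functions $Lu_{w,j}$ are the columns of the kernel of the self-adjoint operator $LP_t$. By the symmetry of that kernel and (2.3),

$$\sum_j\int|Lu_{w,j}(x)|^2d\mu(w)=\sum_j\|Lu_{x,j}\|^2\le ct^{-2}\theta_{t/2}(x)\le ct^{-2}\theta_t(x).$$

Let $F\in\mathrm{Lip}_c$. We apply (5.9) to $v=Fu_{w,j}$ and express $\mathcal E(v)$ by (4.1). We then sum over $j$ and integrate over $w$. The Schwarz and Minkowski inequalities give

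$$\int F^2\theta_t\,d\mu\le cs\int|\nabla F|^2\theta_t\,d\mu+\frac{cs}t\int F^2\theta_t\,d\mu+\kappa\Big(\int|F|\,\theta_t^{1/2}W_s\,d\mu\Big)^2 .$$

Define $\omega>0$ by $\omega(x)^2=\int(2-\rho(x,y)/\sqrt t)_+\,d\mu(y)$. This function is Lipschitz on bounded sets, with $\omega^2\theta_t\sim1$ and $|\nabla\omega|\le c\omega/\sqrt t$. Taking $F=\omega f$ with $f\in\mathrm{Lip}_c$, we obtain

$$\|f\|^2\le cs\int|\nabla f|^2d\mu+\frac{c_1s}{t}\|f\|^2+c\Big(\int|f|W_s\,d\mu\Big)^2,$$

where we may assume $c_1\ge1$. The choice $t=r^2$, $s=t/(2c_1)$ proves (N).

**(c)$\Rightarrow$(b).** Following the method of Sturm [26], we construct a Dirichlet form as a variational limit. On real $L^2(\mu)$ let

$$\mathcal Q_h(u)=\frac1{h^2}\int\frac1{V(x,h)}\int_{\mathbb B(x,h)}(\delta u)^2\,d\mu(y)\,d\mu(x).$$

Along some sequence $h\to0$, these forms $\Gamma$-converge to a closed quadratic form $\mathcal Q$ [10, Theorems 8.5 and 11.10]. This means that $\mathcal Q(u)\le\liminf\mathcal Q_h(u_h)$ whenever $u_h\to u$, and that each $u$ has a *recovery sequence* $u_h\to u$ with $\mathcal Q_h(u_h)\to\mathcal Q(u)$.

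The domain of $\mathcal Q$ contains $\mathrm{Lip}_c$, and the Markov property passes to the limit. So the generator $L_0$ of $\mathcal Q$ has a positivity preserving semigroup that is contractive on $L^1$. We verify the other hypotheses of Proposition 3.2, and then conservativeness.

For bounded Lipschitz $\eta$, the identity $\delta(\eta u)=\eta(y)\delta u+u(x)\delta\eta$ gives

$$\mathcal Q(\eta u)^{1/2}\le\|\eta\|_\infty\mathcal Q(u)^{1/2}+\operatorname{Lip}(\eta)\|u\|. \tag{5.10}$$

Suppose that $u$ has bounded support, and that $\eta\in\mathrm{Lip}_c$ satisfies $0\le\eta\le1$ and equals one within distance $1$ of that support. For $h\le1$ the same identity gives

$$\mathcal Q_h(\eta u_h)^{1/2}\le\mathcal Q_h(u_h)^{1/2}+\operatorname{Lip}(\eta)\|u_h-u\| .$$

Thus $u$ has a recovery sequence supported in a fixed ball.

*The Nash inequality.* Let $\{x_i\}$ be a maximal $h/10$-separated set. Let $\{\eta_i\}$ be a partition of unity with $\operatorname{supp}\eta_i\subset\mathbb B(x_i,h/5)$ and $\operatorname{Lip}(\eta_i)\le c/h$. Put $S_hu=\sum_ia_i\eta_i$, where $a_i$ is the mean of $u$ over $\mathbb B(x_i,h/10)$. The operators $S_h$ are uniformly bounded on $L^2$ and converge strongly to $I$. On $\mathbb B(x_j,h/10)$ we have

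$$|\nabla S_hu|\le\frac ch\sum_{\rho(x_i,x_j)\le h/2}|a_i-a_j| .$$

Hence $\int|\nabla S_hu|^2d\mu\le c\,\mathcal Q_h(u)$.

Apply (N) to $S_hu_h$, where $u_h$ is a recovery sequence supported in a fixed ball. In the limit we obtain (N) for $\mathcal Q$ and all $u$ of bounded support. By (5.10), with slowly varying cut-off functions, it extends to the whole domain.

*The Davies–Gaffney estimate.* Let $\psi$ be bounded and Lipschitz with constant $b$. We have

$$(\delta(u\cosh\psi))^2-(\delta(u\sinh\psi))^2=(\delta u)^2-2u(x)u(y)(\cosh\delta\psi-1).$$

For $bh\le1$ it follows that

$$\mathcal Q_h(u\sinh\psi)\le\mathcal Q_h(u\cosh\psi)+cb^2\|u\|^2 .$$

Apply this to functions $u_h$ for which $u_h\cosh\psi$ is a recovery sequence of $u\cosh\psi$. The result is

$$\mathcal Q(e^\psi u,e^{-\psi}u)=\mathcal Q(u\cosh\psi)-\mathcal Q(u\sinh\psi)\ge-cb^2\|u\|^2 .$$

Differentiation in $t$ now gives $\|e^\psi e^{-tL_0}u\|\le e^{cb^2t}\|e^\psi u\|$. Taking $\psi=b\min(d,\rho(\cdot,\operatorname{supp}u))$ and optimizing in $b$ proves (3.1). By Proposition 3.2(b), $L_0$ has a nonnegative kernel that satisfies (G).

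*Conservativeness.* Let $u$ in the domain of $\mathcal Q$ have bounded support, and take a recovery sequence $u_h$ supported in a fixed ball. If $\chi\in\mathrm{Lip}_c$ equals one on a sufficiently large ball, then $\mathcal Q_h(u_h,\chi)=0$. Hence $\mathcal Q(u+\epsilon\chi)\le\mathcal Q(u)+O(\epsilon^2)$ for real $\epsilon$, and so $\mathcal Q(u,\chi)=0$.

Let $f\in L^2$ have bounded support. By Proposition 3.2(a), we may take

$$u=\int_0^s(s-\sigma)\cos(\sigma\sqrt{L_0})f\,d\sigma,\qquad L_0u=f-\cos(s\sqrt{L_0})f .$$

It follows that $\int\cos(s\sqrt{L_0})f\,d\mu=\int f\,d\mu$. By Proposition 3.2(a) and doubling, the $L^1$ norm of $\cos(s\sqrt{L_0})f$ grows at most polynomially in $s$. We may therefore integrate the formula

$$e^{-tL_0}f=\frac1{\sqrt{\pi t}}\int_0^\infty e^{-s^2/4t}\cos(s\sqrt{L_0})f\,ds$$

over $\mathbb X$. This shows that the kernel is conservative. $\square$

*Proof of Corollary 4.1.* The kernel $\sum_ke^{-\ell_k^2t}\phi_k(x)\phi_k(y)$ of a diffusion measure space is conservative and satisfies (G). Hence it is an approximate identity, the system $\{\phi_k\}$ is complete, and the kernel is a heat kernel in our sense. Necessity now follows from Theorems 4.1 and 4.2.

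Conversely, the stochastic kernels provided by these theorems are bounded. Their generators thus have discrete spectrum and bounded real eigenfunctions, one of which is the constant $1$. The eigenfunctions are continuous under (H), and the on-diagonal lower bound is (2.3). $\square$

*Proof of Theorem 4.3.* With the notation of Proposition 3.3, let $r_k=q^k$ and

$$L=\sum_{k\ge0}r_k^{-2}(E_{k+1}-E_k).$$

Summation by parts gives $K_t=\sum_{k\ge0}a_kE_k$, where

$$a_0=1-e^{-t},\qquad a_k=e^{-t/r_{k-1}^2}-e^{-t/r_k^2}\quad(k\ge1).$$

These coefficients are nonnegative and sum to one, so $K_t$ is conservative. For $t\le1$ and every $m$,

$$a_k\le c(m)\,\frac t{r_k^2}\Big(1+\frac{\sqrt t}{r_k}\Big)^{-m}.$$

Take $m=\nu+4$ and put $R=\sqrt t+\rho(x,y)$. By Proposition 3.3 and doubling,

$$|K_t(x,y)|\le\frac c{V(x,R)}\sum_{k\ge0}\frac t{r_k^2}\Big(1+\frac R{r_k}\Big)^{-4}\le\frac{c\,t}{R^2\,V(x,R)},$$

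which is (D$_2$). In the same way,

$$|K_t(x,y)-K_t(x',y)|\le\frac c{V(y,\sqrt t)}\Big(\frac{\rho(x,x')}{\sqrt t}\Big)^\beta\sum_{k\ge0}\Big(\frac{\sqrt t}{r_k}\Big)^{2+\beta}\Big(1+\frac{\sqrt t}{r_k}\Big)^{-4}.$$

The last sum is bounded independently of $t$, and (H) follows. $\square$
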